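# Convergence and iteration bounds for the Polak-Ribière-Polyak method with relaxed Wolfe line searches on quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand designed a line search that enforces relaxed strong Wolfe conditions and the descent condition in the Polak-Ribière-Polyak (PRP) method. He proved convergence for strongly convex functions with a Lipschitz gradient. We analyze the same algorithm on continuously differentiable quasiconvex functions, with no restart, truncation or sufficient descent test. If the initial level set is bounded, the gradients at the iterates tend to zero, unless one line search already converges to a stationary point. This needs no Lipschitz condition. If instead $f$ is bounded below and its gradient is globally $L$-Lipschitz, a gradient of norm less than $\varepsilon$ is met, at an iterate or inside a line search, after $O(L(f(x_0)-\inf f)\varepsilon^{-2})$ conjugate gradient iterations. The constant depends only on the Wolfe parameters, and the order is attained when the dimension is unrestricted. If the Polyak-Łojasiewicz inequality also holds, with constant $\mu$, then $O((L/\mu)\log(1/\varepsilon))$ iterations reduce the optimality gap by a factor $\varepsilon$.

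**Key words.** conjugate gradient method, Wolfe conditions, quasiconvex function, iteration complexity

**AMS subject classification.** 90C26, 90C30, 65K05

## 1 Introduction

The Polak-Ribière-Polyak (PRP) method [9, 11] minimizes a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ using its gradient $g$ and a few stored vectors. With $g_k=g(x_k)$, it sets

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.1}$$

where $\alpha_k>0$ and

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=\frac{(g_k-g_{k-1})^\top g_k}{\|g_{k-1}\|^2}.\tag{1.2}$$

Given $\omega_1,\omega_2\in(0,1)$, one usually asks for the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\omega_1\alpha_kg_k^\top d_k,\tag{1.3}$$

$$|g_{k+1}^\top d_k|\le-\omega_2g_k^\top d_k.\tag{1.4}$$

These do not imply the descent condition

$$g_{k+1}^\top d_{k+1}<0.\tag{1.5}$$

Armand [1] obtains (1.4) and (1.5) together by relaxing (1.3). His Theorem 3.5 states that the resulting algorithm converges when $f$ is strongly convex and $g$ is Lipschitz. The theorems of Polak and Ribière [9] and of Yuan [14] also rest on strong convexity; see the survey [7]. For strongly convex functions with condition number $\kappa$ and exact line searches, Das Gupta, Freund, Sun and Taylor [3] give a bound of $O(\kappa^2\log(1/\varepsilon))$ iterations.

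Without convexity, Powell [12] proved that $\liminf\|g_k\|=0$ for exact line searches and a Lipschitz gradient, provided that $x_{k+1}-x_k\to0$. He later showed that the method can cycle [13]. The usual remedies change the algorithm. Gilbert and Nocedal [4] and Dai et al. [2] replace $\beta_k$ by $\max\{\beta_k,0\}$. Grippo and Lucidi [5] take short steps, which may violate (1.4). Armand [1, Theorem 3.7] computes $\beta_k$ from an intermediate point.

We keep (1.2) and Armand's line search unchanged, and assume that $f$ is quasiconvex, that is, its level sets are convex. This class has been studied for steepest descent by Kiwiel and Murty [8]. To our knowledge, the results below have not been published for the PRP method.

The proof in [1] shows that the steps tend to zero, so that $\beta_k\to0$ if the gradients stay away from zero. A quasiconvex function, however, can be constant on a segment along which its gradient changes by a large factor. We use the sign of $\beta_k$ instead. On such a segment the method keeps its direction after the gradient norm has increased, and quasiconvexity then prevents the norm from decreasing.

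Section 2 isolates the properties of the line search that we need. Section 3 replaces strong convexity in [1, Theorem 3.5] by quasiconvexity and a bounded level set, and removes the Lipschitz condition. Section 4 bounds the number of iterations for quasiconvex functions that are bounded below and have a globally Lipschitz gradient.

## 2 The line search conditions

We write $f_k=f(x_k)$ and

$$G_k=\|g_k\|,\qquad \Delta_k=f_k-f_{k+1},\qquad \pi_k=-g_k^\top d_k,\qquad S_k=\pi_k/\|d_k\|.$$

At iteration $k$, let $\phi(\alpha)=f(x_k+\alpha d_k)$. A step satisfies the *stopping criterion* if (1.4) and (1.5) hold when it is taken as $\alpha_k$. The whole algorithm stops if it meets a stationary point.

**Definition 2.1** *A step $\alpha_k>0$ is admissible if it satisfies the stopping criterion and there are $0=\alpha_{k,0}<\dots<\alpha_{k,m}$, with $m=m_k\ge1$, such that:*

*(a) for $1\le i<m$, one has $\phi'(\alpha_{k,i})<0$ and $\alpha_{k,i}$ fails the stopping criterion;*

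*(b) for $1\le i\le m$,*

$$\phi(\alpha_{k,i})\le\phi(0)-\omega_1\sum_{l=0}^{i-1}(\alpha_{k,l+1}-\alpha_{k,l})\sigma_l,\qquad\text{where }\sigma_l=\min_{0\le j\le l}|\phi'(\alpha_{k,j})|;$$

*(c) $\phi'(\alpha_{k,m})\ge\omega_2\phi'(0)$, $\alpha_k\le\alpha_{k,m}$ and $\phi(\alpha_k)\le\phi(\alpha_{k,m})$.*

We set $x_{k,i}=x_k+\alpha_{k,i}d_k$ and $g_{k,i}=g(x_{k,i})$ for $0\le i\le m_k$.

A step satisfying (1.3)–(1.5) is admissible with $m=1$. Every step returned by Armand's line search is also admissible; see Lemma 2.2 and inequality (2.1) in [1]. Indeed, its first phase builds increasing steps satisfying (b), and continues while the slope is negative and the criterion fails. It ends either with $\alpha_k=\alpha_{k,m}$ or with $\phi'(\alpha_{k,m})>0$. In the latter case, a second phase produces steps with nonincreasing values of $\phi$, in nested subintervals of $[\alpha_{k,m-1},\alpha_{k,m}]$ whose lengths decrease geometrically.

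We also recall [1, Proposition 3.3]: if $f$ is continuously differentiable and bounded below, and this line search does not terminate, then the gradient norms at its points have lower limit zero.

**Lemma 2.2** *Let $\alpha_k$ be admissible. Then $\Delta_k>0$ and the following properties hold.*

*(i) For some $i$, $(1-\omega_2)S_k\le\|g_{k,i}-g_k\|$ and $\omega_1\omega_2S_k\|x_{k,i}-x_k\|\le\Delta_k$.*

*(ii) If $1\le i\le m_k$, $\gamma>0$ and $\|g_{k,l}\|\ge\gamma$ for $1\le l<i$, then $\omega_1\omega_2\,\alpha_{k,i}\min\{\pi_k,\gamma G_k\}\le\Delta_k$.*

**Proof.** By (b) and (c), for $1\le i\le m_k$,

$$\Delta_k\ge\omega_1\sum_{l=0}^{i-1}(\alpha_{k,l+1}-\alpha_{k,l})\sigma_l\ge\omega_1\alpha_{k,i}\sigma_{i-1}>0.\tag{2.1}$$

For (i), take the first $i$ with $\phi'(\alpha_{k,i})\ge-\omega_2\pi_k$. Then $(g_{k,i}-g_k)^\top d_k\ge(1-\omega_2)\pi_k$ and $\sigma_{i-1}\ge\omega_2\pi_k$.

For (ii), let $1\le l<i$. If (1.4) fails at $\alpha_{k,l}$, then $|\phi'(\alpha_{k,l})|>\omega_2\pi_k$. Otherwise (1.5) fails, so $\beta\phi'(\alpha_{k,l})\ge\|g_{k,l}\|^2$, where $\beta=(g_{k,l}-g_k)^\top g_{k,l}/G_k^2$. The slope is negative, hence $\beta<0$ and $|\beta|\le\|g_{k,l}\|/G_k$. This gives $|\phi'(\alpha_{k,l})|\ge\gamma G_k$. Thus $\sigma_{i-1}\ge\omega_2\min\{\pi_k,\gamma G_k\}$, and (2.1) concludes the proof. □

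As in [1, 2], the following consequence of (1.2) and (1.4) takes the place of a sufficient descent condition:

$$G_k^2=\pi_k+\beta_kg_k^\top d_{k-1}\le S_k\|d_k\|+S_{k-1}\|\beta_kd_{k-1}\|\qquad(k\ge1).\tag{2.2}$$

## 3 Application to quasiconvex functions

**Assumption 3.1** *The function $f$ is continuously differentiable, the set $\mathcal L=\{x:f(x)\le f_0\}$ is bounded, and $\{x:f(x)\le c\}$ is convex for every $c\le f_0$.*

Convexity of the level sets gives, for $x\in\mathcal L$,

$$f(z)\le f(x)\quad\Longrightarrow\quad g(x)^\top(z-x)\le0.\tag{3.1}$$

**Lemma 3.2** *Under Assumption 3.1, let $f(a)=f(b)<f_0$, $g(a)\ne0$ and $g(a)^\top(b-a)=0$. Then, for every $x\in[a,b]$, $g(x)$ is a positive multiple of $g(a)$ and $\|g(x)\|\le\max\{\|g(a)\|,\|g(b)\|\}$.*

**Proof.** Let $\nu=g(a)/\|g(a)\|$. By (3.1) and continuity, $f\ge f(a)$ on the half-space $H=\{z:\nu^\top(z-a)\ge0\}$. A point $x\in[a,b]$ lies on the boundary of $H$ and satisfies $f(x)\le f(a)$, so it minimizes $f$ on $H$. Hence $f(x)=f(a)$ and $g(x)=\gamma(x)\nu$ with $\gamma(x)\ge0$.

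For small $\tau>0$ we have $f(x+\tau\nu)\le\max\{f(a+\tau\nu),f(b+\tau\nu)\}$. Expanding to first order gives $\gamma(x)\le\max\{\gamma(a),\gamma(b)\}$.

Suppose that $\gamma(c)=0$ for some $c\in[a,b]$, and let $x=a+\lambda(c-a)$ with $0<\lambda\le1$. Then

$$f(x+\lambda\tau\nu)\le\max\{f(a),f(c+\tau\nu)\}=f(a)+o(\tau),$$

so $\gamma(x)=0$. Letting $\lambda\to0$ contradicts $g(a)\neq0$. □

Consider an infinite run with admissible steps. Let $\Gamma=\max_{\mathcal L}\|g\|$, $u_k=d_k/\|d_k\|$ and $f_\infty=\lim f_k<f_0$. Since $\Delta_k\to0$ and $g$ is uniformly continuous on $\mathcal L$, Lemma 2.2(i) gives

$$S_k=-g_k^\top u_k\to0.\tag{3.2}$$

Because $\beta_kd_{k-1}=d_k+g_k$, inequality (2.2) then shows that

$$\|d_k\|\to\infty\ \text{ along any subsequence on which $G_k$ is bounded away from zero.}\tag{3.3}$$

The same identity shows that, when $\|d_k\|>\Gamma$,

$$\bigl|\,\|d_k\|-|\beta_k|\,\|d_{k-1}\|\,\bigr|\le\Gamma,\qquad\|u_k-\operatorname{sgn}(\beta_k)u_{k-1}\|\le\frac{2\Gamma}{\|d_k\|}.\tag{3.4}$$

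The second estimate is a signed form of the one used by Gilbert and Nocedal [4] for $\beta_k\ge0$.

**Lemma 3.3** *Under Assumption 3.1, consider an infinite run with admissible steps. For every $\delta>0$ there exist $k_\delta$ and $C_\delta$ such that $\|d_k\|\le C_\delta2^{i-k}\|d_i\|$ whenever $k_\delta\le i\le k$ and $G_i,\dots,G_k\ge\delta$.*

**Proof.** On such intervals $|\beta_{j+1}|\le2\Gamma^2/\delta^2$, so the ratios $\|d_{j+1}\|/\|d_j\|$ are bounded for large $i$, by (3.3) and (3.4). Fix an integer $M>4\Gamma^2/\delta^2$. It suffices to show that $\|d_{i+M}\|\le2^{-M}\|d_i\|$ for all large $i$ with $G_i,\dots,G_{i+M}\ge\delta$.

Suppose that this fails for infinitely many $i$. Along a subsequence, $x_{i+j}\to z_j$ and $u_{i+j}\to\bar u_j$ for $0\le j\le M$, and $\beta_{i+j}\to\bar\beta_j$ for $1\le j\le M$. By (3.3) and (3.4),

$$|\bar\beta_1\cdots\bar\beta_M|\ge2^{-M},\qquad\bar u_j=\operatorname{sgn}(\bar\beta_j)\bar u_{j-1}.\tag{3.5}$$

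Each $z_{j+1}-z_j$ is a nonnegative multiple of $\bar u_j$, so all the $z_j$ lie on one line. This line is orthogonal to $g(z_0)$ by (3.2), and $f(z_j)=f_\infty$. Lemma 3.2 gives $g(z_j)=\gamma_j\nu$, with a common unit vector $\nu$ and $\delta\le\gamma_j\le\Gamma$. Therefore

$$\bar\beta_j=\gamma_j(\gamma_j-\gamma_{j-1})/\gamma_{j-1}^2,$$

and consecutive $\gamma_j$ are distinct.

If $\gamma_j>\gamma_{j-1}$ and $j<M$, then $\bar u_j=\bar u_{j-1}$, so $z_j\in[z_{j-1},z_{j+1}]$. Lemma 3.2 then forces $\gamma_{j+1}>\gamma_j$. The sequence $(\gamma_j)$ thus consists of a decreasing part followed by an increasing part, and its total variation is at most $2\Gamma$. Hence $\sum_j|\bar\beta_j|\le2\Gamma^2/\delta^2<M/2$. By the arithmetic-geometric mean inequality, this contradicts (3.5). □

**Theorem 3.4** *Under Assumption 3.1, every infinite run of (1.1)–(1.2) with admissible steps satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

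**Proof.** Otherwise $x_k\to a$ along an infinite set $K$ of indices, with $g(a)\ne0$. Fix $0<\delta<\|g(a)\|$. By (3.3), $\|d_k\|\to\infty$ along $K$. Lemma 3.3 therefore implies that $G_j<\delta$ for infinitely many $j$.

For large $k\in K$, let $i$ be the smallest index with $G_i,\dots,G_k\ge\delta$. Then $i\to\infty$ and $G_{i-1}<\delta$. Set $\epsilon_k=4\Gamma C_\delta/\|d_k\|$. Lemma 3.3 gives $2\Gamma/\|d_j\|\le2^{j-k-1}\epsilon_k$ for $i\le j\le k$. Summing the second estimate in (3.4), we obtain

$$\min_\pm\|u_j\pm u_{i-1}\|\le2^{j-k}\epsilon_k\qquad(i\le j\le k).$$

Hence $x_k-x_{i-1}=\sum_{j=i-1}^{k-1}\|x_{j+1}-x_j\|u_j$ is within $\epsilon_k\operatorname{diam}\mathcal L$ of the line $\mathbb Ru_{i-1}$. Moreover $|g_k^\top u_{i-1}|\le S_k+\Gamma\epsilon_k$. It follows that, along $K$,

$$|g_k^\top(x_{i-1}-x_k)|\le(S_k+2\Gamma\epsilon_k)\operatorname{diam}\mathcal L\to0.$$

An accumulation point $b_\delta$ of the points $x_{i-1}$ thus satisfies

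$$f(b_\delta)=f(a),\qquad g(a)^\top(b_\delta-a)=0,\qquad\|g(b_\delta)\|\le\delta.$$

Let $\delta\to0$. By compactness there is a point $b$ with $f(b)=f(a)$, $g(a)^\top(b-a)=0$ and $g(b)=0$. This contradicts Lemma 3.2. □

**Corollary 3.5** *Under Assumption 3.1, the PRP method with Armand's line search stops at a stationary point, or converges to one within a single line search, or satisfies $g_k\to0$. If every stationary point in $\mathcal L$ minimizes $f$, then the distance to $\operatorname{argmin}f$ tends to zero along the whole sequence of iterates and intermediate iterates. If the minimizer is also unique, this sequence converges to it.*

**Proof.** If a line search does not terminate, its steps are increasing and bounded, or lie in nested intervals shrinking to a point. They converge, and the limit point is stationary by [1, Proposition 3.3]. For an infinite run, Theorem 3.4 applies. Under the additional hypothesis it gives $f_k\to\min f$. The intermediate iterates of iteration $k$ have values at most $f_k$, so compactness of $\mathcal L$ concludes the proof. □

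A strongly convex function satisfies all these hypotheses, so the corollary contains [1, Theorem 3.5]. Theorem 3.4 also holds for exact line searches. Its proof uses only (1.4), (1.5) and a point of $\mathcal L$ as in Lemma 2.2(i), and the first point where $\phi'=\omega_2\phi'(0)$ will do.

## 4 Bounds on the number of iterations

In this section the level sets may be unbounded.

**Assumption 4.1** *The function $f$ is quasiconvex on $\mathbb R^n$, $f_*=\inf f$ is finite, and $g$ is $L$-Lipschitz on $\mathbb R^n$.*

Then (3.1) holds for all $x$, and $\|g(x)\|^2\le2L(f(x)-f_*)$. Throughout the section, Assumption 4.1 holds and all steps are admissible. We put $\omega=\omega_1\omega_2(1-\omega_2)$. The letter $C$ denotes positive absolute constants, which may change from line to line.

We rescale the directions as is customary for the Fletcher-Reeves method:

$$v_k=\frac{d_k}{G_k^2},\qquad t_k=\alpha_kG_k^2,\qquad P_k=\frac{\pi_k}{G_k^2},\qquad q_k=1-\frac{g_k^\top g_{k+1}}{G_{k+1}^2}.$$

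Then $x_{k+1}=x_k+t_kv_k$, and (1.2), (1.4) and (1.5) give

$$v_{k+1}=-\frac{g_{k+1}}{G_{k+1}^2}+q_kv_k,\qquad |g_{k+1}^\top v_k|\le P_k,\qquad P_{k+1}=1-q_kg_{k+1}^\top v_k>0.\tag{4.1}$$

Define $T_0=1/G_0$ and $T_{k+1}=1/G_{k+1}+|q_k|T_k$, so that $T_k\ge\max\{\|v_k\|,1/G_k\}$. Set $S_{-1}=\Delta_{-1}=0$ and $f_{-1}=f_0$. Lemma 2.2(i) and (2.2) yield

$$\omega S_k^2\le L\Delta_k,\qquad 1\le(S_{k-1}+S_k)T_k.\tag{4.2}$$

We shall show that $T_k$ decreases geometrically, up to a factor controlled by the decrease of $f$. Fix $\varepsilon>0$ and indices $a\le b$ such that iteration $b$ is completed and

$$\|g_{k,i}\|\ge\varepsilon\qquad(a\le k\le b,\ 0\le i\le m_k).\tag{4.3}$$

Replacing $f$ by $x\mapsto L\varepsilon^{-2}f(\varepsilon x/L)$ and rescaling the iterates preserves (1.2), admissibility and the ratios of the $T_k$. In the next three lemmas we therefore take $L=\varepsilon=1$, and we write $\Lambda_k=\Delta_k/\omega$.

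The first lemma is a quantitative counterpart of Lemma 3.2. For $g(x)\ne0$, let $D(x,z)=1-g(x)^\top g(z)/\|g(x)\|^2$.

**Lemma 4.2** *Let $g(x)\neq0$ and $0<\rho\le1$. There is a vector $p$ with $\|p\|\le2\|g(x)\|$ such that*

$$\rho\rho'\|g(x)\|^2\le32\max\{f(z)-f(x),\ p^\top(x-z)\}$$

*for all $z$ and $\rho'$ satisfying $\rho\le\rho'\le\min\{1,D(x,z)\}$.*

**Proof.** Write $y=g(x)$, $G=\|y\|$ and $\tau=\rho/8$, and take $p=g(x+\tau y)$. Then $\|p-y\|\le G/8$, so $\|p\|\le2G$ and $p^\top y\ge7G^2/8$. We may suppose that $f(z)-f(x)\le\tau\rho'G^2/4$. With $s=\tau\rho'/2\le\tau/2$, the Lipschitz condition gives

$$f(z+(\tau+s)y)\le f(z)+\Bigl(\tau-\frac{\tau\rho'}2+\frac{9\tau^2}8\Bigr)G^2,\qquad f(x+\tau y)\ge f(x)+\Bigl(\tau-\frac{\tau^2}2\Bigr)G^2.$$

Since $13\tau/8<\rho'/4$, we get $f(z+(\tau+s)y)\le f(x+\tau y)$. By (3.1), $p^\top(x-z)\ge s\,p^\top y\ge\rho\rho'G^2/32$. □

Let $\eta=1/20$ and $\theta=1-\eta$. An index $k\in[a,b)$ is a *rise* if $G_k\le\theta G_{k+1}$, a *fall* if $G_{k+1}\le\theta G_k$, and *steady* otherwise. It is *marked* if the gradient norm is at most $\theta G_k$ at some point of the list $x_{k,1},\dots,x_{k,m_k},x_{k+1}$. Every fall is marked.

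Put $w_k=G_k$ if $k$ is marked, and $w_k=1$ otherwise. Lemma 2.2(ii), with $i=m_k$ and $\gamma=\theta G_k/w_k$, gives

$$t_k\min\{P_k,\theta/w_k\}\le\Lambda_k.\tag{4.4}$$

If $k$ is marked, let $\tilde x_k=x_k+\tilde t_kv_k$ be the first point of the list with gradient norm at most $\theta G_k$. Then $f(\tilde x_k)\le f_k$, and the same lemma with $\gamma=\theta G_k$ gives

$$\tilde t_k\min\{P_k,\theta\}\le\Lambda_k.\tag{4.5}$$

Finally, let $\hat q_k=\max\{|q_k|,\eta/G_{k+1}^2\}$. Let $\chi_k$ equal $1$ for a rise, $G_k/G_{k+1}$ for a fall, and $1/10$ for a steady index.

**Lemma 4.3** *For $a\le k<b$ one has $\hat q_k\le\chi_ke^{C\Lambda_k}$. Moreover, $\hat q_k\le\chi_k$ if*

$$\Lambda_k\le\eta^2\min\{G_k,G_{k+1}\}/3.\tag{4.6}$$

**Proof.** If (4.6) fails, then $\Lambda_k>\eta^2/3$, and it is enough to note that $\hat q_k\le1+G_k/G_{k+1}\le30\chi_k$.

Assume (4.6). Let $c$ be the cosine of the angle between $g_k$ and $g_{k+1}$, so that $q_k=1-cG_k/G_{k+1}$. Suppose that $q_k>\eta$. By (4.1) and (4.4),

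$$g_{k+1}^\top(x_{k+1}-x_k)\le t_k\min\{P_k,1/\eta\}\le G_k\Lambda_k/(\eta\theta).$$

Let $s=G_k-2\Delta_k/G_k\in[0,G_k]$ and $z=x_k-g_k+sg_{k+1}/G_{k+1}$. Then $f(z)\le f_k-G_k^2/2+s^2/2\le f_{k+1}$. Hence $g_{k+1}^\top(z-x_{k+1})\le0$, which gives

$$1-c\le\frac{2\Delta_k}{G_k^2}+\frac{\Lambda_k}{\eta\theta G_{k+1}}\le\eta.$$

Whether or not $q_k>\eta$, we therefore have

$$1-G_k/G_{k+1}\le q_k\le\max\{\eta,\ 1-\theta G_k/G_{k+1}\}.$$

This gives $|q_k|\le\chi_k$ for each of the three types of index. Also $\eta/G_{k+1}^2\le\eta\le\chi_k$. □

Only falls have $\chi_k>1$. The next lemma shows that a strong contraction must occur between a rise and the following marked index.

**Lemma 4.4** *Let $a\le j<r<b$. Suppose that $j$ is a rise, $r$ is marked, and all indices strictly between them are steady and unmarked. With $\Lambda=\Lambda_j+\dots+\Lambda_r$,*

$$\prod_{j<k<r}\hat q_k\le e^{C\Lambda}\,\theta^{-3(r-j-1)}\,\frac{w_j}{G_{j+1}^2}.$$

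**Proof.** Let $G=\min\{G_{j+1},\dots,G_r\}$ and $R=\theta^{-(r-j-1)}$. Then $G_k\le RG$ for $j<k\le r$, so it suffices to bound the product by $e^{C\Lambda}Rw_j/G^2$.

If (4.6) fails for some $j<k<r$, then $G^2\le e^{C\Lambda}$, and the bound follows from Lemma 4.3. Otherwise every factor is at most $1/10$, and the bound is clear if some factor equals $\eta/G_{k+1}^2$. Since $C\Lambda\le e^{C\Lambda}$, it remains to prove

$$Q:=\prod_{j<k<r}|q_k|\le C\lambda,\qquad\text{where }\lambda=Rw_j\Lambda/G^2,\tag{4.7}$$

when $|q_k|\le1/10$ for $j<k<r$. Note that $\eta\le q_j\le2$.

In the rest of this proof, $x_{r+1}$ and $t_r$ stand for $\tilde x_r$ and $\tilde t_r$. Thus $f_j\ge\dots\ge f_{r+1}$, $f_j-f_r\le\Lambda$ and $G_{r+1}\le\theta G_r$. Put $\bar q_k=|q_k|$ for $j<k<r$, and $\bar q_r=1$. Then $Q=\prod_{j<k\le r}\bar q_k$, with all factors at most $1$.

Call $k\in[j,r]$ *degenerate* if $P_k<1/4$. By (4.1), $|P_{k+1}-1|\le|q_k|P_k$. After a degenerate index, all the $P_k$ up to $P_r$ therefore lie in $[1/2,3/2]$. So at most one index is degenerate. By (4.4) and (4.5),

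$$t_k\le4w_j\Lambda_k\quad\text{for every nondegenerate }k\in[j,r].\tag{4.8}$$

Write $D_{l,k}=D(x_l,x_k)$. Then $q_k=D_{k+1,k}$ for $k<r$, and

$$2G_l^2D_{l,k}=G_l^2-G_k^2+\|g_l-g_k\|^2.\tag{4.9}$$

For $l\in(j,r]$ with $G_{l+1}<G_l$, set $\rho_l=\min\{\eta,D_{l,l+1}\}>0$. We have

$$\bar q_l\le\rho_l/\eta.\tag{4.10}$$

This is clear if $\rho_l=\eta$, which includes the case $l=r$. Otherwise (4.9) gives $G_{l+1}^2|q_l|\le G_l^2\rho_l$, so that $|q_l|\le\theta^{-2}\rho_l$.

From now on, $l$ is the first index in $(j,r]$ with $G_{l+1}<G_l$, and $\rho=\rho_l$. Then $q_k\ge0$ for $j\le k<l$, and $D_{l,j}\ge\eta$. Let $p$ be given by Lemma 4.2 for $x_l$ and $\rho$, and put $\xi_k=p^\top v_k$. By (4.1),

$$|\xi_{k+1}-q_k\xi_k|\le2R\qquad(j\le k<r).\tag{4.11}$$

Lemma 4.2, applied with $(z,\rho')=(x_{l+1},\rho)$ and with $(z,\rho')=(x_j,\eta)$, gives

$$\rho^2G^2\le-32t_l\xi_l,\qquad\eta\rho G^2\le32\max\Bigl\{\Lambda,\sum_{k=j}^{l-1}t_k\xi_k\Bigr\}.\tag{4.12}$$

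In particular $\xi_l<0$. If the maximum equals $\Lambda$, then $Q\le\rho/\eta\le C\lambda$. We may thus assume that it equals the sum. At least one of the following two cases occurs.

*Case 1: no index of $[j,l)$ is degenerate.* Let $\Pi_k=q_k\cdots q_{l-1}$ and $\Pi_l=1$. By (4.11), $\Pi_k\xi_k\le\Pi_{k+1}\xi_{k+1}+2R\,\Pi_{k+1}$. Since $\xi_l<0$ and $\sum_{k=j+1}^l\Pi_k\le10/9$, we get $\Pi_k\xi_k\le3R$, and hence $\Pi_j\xi_k\le6R$, for $j\le k<l$. Multiplying the second inequality of (4.12) by $\Pi_j$ and using (4.8) gives $\Pi_j\rho\le C\lambda$. Therefore

$$Q\le\Pi_{j+1}\bar q_l\le\Pi_j\rho/\eta^2\le C\lambda.$$

*Case 2: no index of $[l,r]$ is degenerate.* The sum in (4.12) is positive, so $\xi_k>0$ for some $k\in[j,l)$. By (4.11), $\xi_{k+1}\ge-2R$, and by induction $\xi_l\ge-3R$. Thus $|\xi_l|\le3R$, and (4.8) and (4.12) give

$$\rho^2\le C\lambda.\tag{4.13}$$

If $l=r$, then $\rho=\eta$ and $Q\le1\le C\lambda$. If $l<r$, we look for a second small factor in $Q$.

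Suppose first that $G_{l+2}<G_{l+1}$, and put $\rho'=\min\{\eta,D_{l,l+2}\}>0$. By (4.11), $|\xi_{l+1}|\le3R$. If $\rho'\ge\rho$, Lemma 4.2 with $z=x_{l+2}$ gives $\rho\rho'G^2\le96R(t_l+t_{l+1})$. With (4.8) and (4.13), we obtain $\rho(\rho+\rho')\le C\lambda$, whether or not $\rho'\ge\rho$.

We claim that $\bar q_{l+1}\le C(\rho+\rho')$. This is clear if $\rho$ or $\rho'$ equals $\eta$, which includes the case $l+1=r$. Otherwise (4.9) gives

$$\|g_{l+2}-g_{l+1}\|^2\le4(\rho+\rho')G_l^2,\qquad0<G_{l+1}^2-G_{l+2}^2\le2\rho'G_l^2.$$

Using (4.9) once more, $|q_{l+1}|\le2\theta^{-4}(\rho+\rho')$. The claim holds, and $Q\le\bar q_l\bar q_{l+1}\le C\lambda$.

Suppose next that $G_{l+2}\ge G_{l+1}$. Let $h\in[l+2,r]$ be the first index after $l$ with $G_{h+1}<G_h$. Then $q_{h-1}\ge0$, and we may assume $q_{h-1}>0$, since otherwise $Q=0$. Put $\rho'=\min\{q_{h-1},\rho_h\}$, and let $p'$ be given by Lemma 4.2 for $x_h$ and $\rho'$.

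If $p'^\top v_{h-1}\le0$, the choice $z=x_{h-1}$ gives $\rho'^2G^2\le32\Lambda$. Otherwise $p'^\top v_h\ge-2$ by (4.1), and the choice $z=x_{h+1}$ gives $\rho'^2G^2\le64t_h$. In both cases $\rho'^2\le C\lambda$. By (4.10) and (4.13),

$$Q\le\bar q_l\min\{\bar q_{h-1},\bar q_h\}\le\rho\rho'/\eta^2\le C\lambda.$$

This proves (4.7). □

**Proposition 4.5** *For any $L$ and $\varepsilon$, condition (4.3) implies*

$$\frac{b-a}{160}+\log\frac{T_b}{T_a}\le CZ,\qquad\text{where }Z=\frac{L(f_{a-1}-f_{b+1})}{\omega\varepsilon^2}+\max_{a\le k\le b}\log\frac{G_k}\varepsilon.$$

**Proof.** Take $L=\varepsilon=1$ and put $\zeta=\log(1/\theta)$. Let $M$ be the number of steady indices, and $\Sigma$ the sum of $\log\hat q_k$ over them. Let $V^+$ and $V^-$ be the sums of $|\log(G_{k+1}/G_k)|$ over the rises and over the falls. From the definitions and by telescoping,

$$V^++V^-\ge\zeta(b-a-M),\qquad V^--V^+\le\zeta M+Z.\tag{4.14}$$

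We claim that

$$\Sigma\le-M\log10+CZ,\qquad\Sigma\le-2V^++5\zeta M+CZ.\tag{4.15}$$

The first bound follows from Lemma 4.3. For the second, cut $[a,b)$ into blocks starting at $a$ and at each marked index. Only the first index of a block can be marked, or be a fall. Let $M_B$, $\Sigma_B$ and $V_B^+$ be the contributions of a block $B$. If $B$ has a rise and $j$ is its last one, then

$$2V_B^+\le\log(G_{j+1}^2/w_j)+2\zeta M_B.$$

Indeed, if $j$ is marked, it is the only rise of $B$ and $w_j=G_j\ge1$. Otherwise $w_j=1$, and no fall lies between the first rise of $B$ and $j$, so $V_B^+\le\log G_{j+1}+\zeta M_B$.

If $B$ is not the last block, apply Lemma 4.4 to $j$ and the first index $r$ of the next block. Apply Lemma 4.3 to the other steady indices of $B$. This gives

$$\Sigma_B\le-2V_B^++5\zeta M_B+C\sum_{k\in B\cup\{r\}}\Lambda_k.$$

For a block without a rise, this inequality follows from Lemma 4.3 alone. For the last block it holds with $r=b$ and $2Z$ added on the right, because $\log G_{j+1}\le Z$. Summing over the blocks proves (4.15).

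By Lemma 4.3, $\sum_{k=a}^{b-1}\log\hat q_k\le V^-+\Sigma+CZ$. Combine the two bounds in (4.15) with weights $1/4$ and $3/4$. Then use (4.14) and the identity $V^--\frac32V^+=\frac54(V^--V^+)-\frac14(V^++V^-)$. Since $\zeta\ge1/20$ and $21\zeta<\log10$, we obtain

$$\sum_{k=a}^{b-1}\log\hat q_k\le-\frac\zeta4(b-a)+\frac M4(21\zeta-\log10)+CZ\le-\frac{b-a}{80}+CZ.\tag{4.16}$$

Finally, the arithmetic-geometric mean inequality gives

$$\frac{T_{k+1}}{T_k}=|q_k|+\frac1{G_{k+1}T_k}\le|q_k|+\frac1{200}\frac{T_{k+1}}{T_k}+\frac{50}{G_{k+1}^2T_kT_{k+1}}.$$

Here $G_{k+1}^{-2}\le\hat q_k/\eta$, and $1/(T_kT_{k+1})\le2(\Lambda_{k-1}+\Lambda_k+\Lambda_{k+1})$ by (4.2). Hence

$$\log\frac{T_{k+1}}{T_k}\le\log\hat q_k+\frac1{199}+C(\Lambda_{k-1}+\Lambda_k+\Lambda_{k+1}).$$

Summing over $a\le k<b$ and using (4.16) completes the proof. □

**Theorem 4.6** *Under Assumption 4.1, consider $N\ge1$ iterations of (1.1)–(1.2) with admissible steps. If $\|g_{k,i}\|\ge\varepsilon>0$ for $0\le k<N$ and $0\le i\le m_k$, then*

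$$N\le\frac C{\omega_1\omega_2(1-\omega_2)}\cdot\frac{L(f_0-f_*)}{\varepsilon^2},$$

*where $C$ is an absolute constant.*

**Proof.** Let $X=L(f_0-f_*)/\varepsilon^2$. For $k<N$ we have $1\le G_k^2/\varepsilon^2\le2X$. Thus $X\ge1/2$ and $\log(G_k/\varepsilon)\le X$. Also $T_0/T_{N-1}\le G_{N-1}/\varepsilon$. Now apply Proposition 4.5 with $a=0$ and $b=N-1$. □

Suppose that the test $\|g\|<\varepsilon$ is also made inside the line search, as recommended in [1]. Then each line search is finite by [1, Proposition 3.3], and Theorem 4.6 bounds the number of iterations completed before the test is met.

The order of the bound is attained, even by convex functions. We use a smoothed maximum, as in the lower bounds of [6]. Let $\mathbf e_0,\dots,\mathbf e_N$ be the canonical basis of $\mathbb R^{N+1}$, and let $Y$ be the convex hull of these vectors and $0$. Put $h=1/(1-\omega_1)$, $c_i=1+h(N-i)$ and

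$$f(x)=\max_{y\in Y}\bigl\{y^\top(x+c)-\tfrac12\|y\|^2\bigr\}.$$

Then $f_*=0$, and $g(x)$ is the projection of $x+c$ on $Y$, so $L=1$. Take $x_0=0$ and $\alpha_k=h+1$. By induction, $g_k=\mathbf e_k$ and $d_k=-(\mathbf e_0+\dots+\mathbf e_k)$ for $k\le N$. Indeed, coordinate $i$ of $x_k+c$ equals $c_k-(k-i)$ for $i\le k$ and $c_k-h(i-k)$ for $i\ge k$, with $c_k\ge1$. Since $\Delta_k=h\ge\omega_1(h+1)$ and $g_{k+1}^\top d_k=0$, conditions (1.3)–(1.5) hold. All these gradients have norm $1$, while $f_0-f_*=hN+1/2$.

We end with a rate under the Polyak-Łojasiewicz inequality [10].

**Corollary 4.7** *Under Assumption 4.1, suppose that $\|g(x)\|^2\ge2\mu(f(x)-f_*)$ for all $x$, with $\mu>0$, and let $\kappa=L/\mu$. After $N$ admissible steps,*

$$f_N-f_*\le(f_0-f_*)\exp\Bigl(1-\frac{\omega N}{C\kappa}\Bigr).$$

**Proof.** Put $\psi=\sqrt{f-f_*}$. For a unit vector $\nu$ and $s\ge0$, the Lipschitz condition and $\|g\|\le\sqrt{2L}\,\psi$ give $\psi(z+s\nu)\le\psi(z)+s\sqrt{L/2}$. Let $f(z)<f(x)$, $\nu=g(x)/\|g(x)\|$ and $s=\sqrt{2/L}\,(\psi(x)-\psi(z))$. Applying (3.1) to $z+s\nu$ yields

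$$g(x)^\top(x-z)\ge s\|g(x)\|\ge(f(x)-f(z))/\sqrt\kappa.$$

Therefore $\phi(\alpha_{k,l})-\phi(\alpha_{k,l'})\le\sqrt\kappa\,|\phi'(\alpha_{k,l})|(\alpha_{k,l'}-\alpha_{k,l})$ for $l<l'$. Split $[0,\alpha_{k,i}]$ at the steps $\alpha_{k,l}$ with $\sigma_l=|\phi'(\alpha_{k,l})|$. Summing over the pieces and using (2.1), we get

$$f_k-f(x_{k,i})\le\sqrt\kappa\,\Delta_k/\omega_1.\tag{4.17}$$

Let $F_k=f_k-f_*$. Group the indices $k<N$ into stages defined by $E/2<F_k\le E$, where $E=F_0,F_0/2,\dots$. At most $1+\log_2(F_0/F_N)$ stages are nonempty. Call $k$ *exceptional* if it is the first index of its stage, or if $f(x_{k,i})-f_*<E/4$ for some $i$. In the latter case $\Delta_k\ge\omega_1E/(4\sqrt\kappa)$ by (4.17). A stage therefore has at most $J=5\sqrt\kappa/\omega_1$ exceptional indices.

The other indices of the stage form at most $J$ maximal intervals $[a,b]$. On each of them, (4.3) holds with $\varepsilon^2=\mu E/2$, and $G_k\le2\sqrt\kappa\,\varepsilon$. The differences $f_{a-1}-f_{b+1}$ add up to at most $E$. So the bounds of Proposition 4.5 add up to at most $C\kappa/\omega$ per stage.

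At most $2J$ indices of the stage lie outside the intervals $[a,b)$. For these we use

$$T_{k+1}/T_k\le1+2G_k/G_{k+1}\le3\sqrt{\kappa F_k/F_{k+1}}.$$

Since $J\log(3\sqrt\kappa)\le C\kappa/\omega$, summing over all stages gives

$$\frac N{160}+\log\frac{T_N}{T_0}\le\frac{C\kappa}\omega\Bigl(1+\log\frac{F_0}{F_N}\Bigr).$$

The result follows because $T_0/T_N\le G_N/G_0\le\sqrt\kappa$. □

Strongly convex functions with a globally Lipschitz gradient satisfy these hypotheses. For them, the corollary gives a bound linear in $\kappa$ with Armand's inexact line search. The bound of [3], for exact line searches, is quadratic in $\kappa$.

## 5 Conclusion

For the unmodified PRP method with Armand's line search, quasiconvexity can replace strong convexity. With a bounded level set, continuous differentiability is enough for the gradients to tend to zero along any infinite run. With a globally Lipschitz gradient and a finite infimum, the number of iterations obeys bounds of the same order as the classical ones for steepest descent.

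These bounds count conjugate gradient iterations, not the function evaluations inside the line searches, and their constants have not been optimized. They cover exact line searches only when the steps are admissible. When the minimizer is not unique, we do not claim that the iterates converge to a single point.
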